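\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{A Distribution-Free Trade-off between Overfitting and Underfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trade-off between Overfitting and Underfitting}
\institute{}
\maketitle

\begin{abstract}
Bashir et al.\ proposed that an algorithm overfits when its capacity, the mutual information between dataset and model, exceeds the complexity of the data, and underfits when it falls short. We determine how error depends on this mismatch. For the hardest class of $2^K$ partial concepts of VC dimension $d$, the best distribution-free error with $n$ examples and capacity $B$ has order
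\[
\min\Big\{1,\ \frac dn+\frac{K}{n\log(1+B/K)}\Big\}.
\]
This is tight up to constants for $B\ge K^2$, and up to $O(\log^2K)$ for all $B>0$. We also find the leading constant of the capacity term. When $d\ll n\ll K/\log K$, the capacity needed for error $\eps<1/2$ is exactly $2^{(1+o(1))K/(2\eps n)}$. Thus every accurate learner may have to retain superpolynomially more bits than describe the true signal, even at VC dimension one. The trade-off extends, up to logarithmic factors, to noisy data and to ordinary multiclass classification.
\keywords{overfitting, underfitting, algorithm capacity, Occam's razor}
\end{abstract}

\section{\uppercase{Introduction}}

A model that keeps more information about its training set than it would take to write down the true signal is usually thought to have wasted the difference. Bashir et al.~\cite{bashir} made this intuition a definition. They call the mutual information between dataset and model the \emph{capacity} of an algorithm, and they diagnose overfitting or underfitting by comparing it with the complexity of the data. Their proposal raises a quantitative question. If the signal has a $K$-bit description, how small an error can be reached from $n$ examples with capacity $B$?

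At $B=K$, Occam's razor gives error $O(K/n)$~\cite{occam}. For binary concepts that are defined everywhere, much larger capacity is unnecessary, since a vote among three concepts already has the optimal rate~\cite{maj3}. Matters change when a concept also specifies where the data can lie, as a margin assumption does. These are the \emph{partial concepts} of Alon et al.~\cite{ahhm}. Classes of VC dimension $d$ still admit error $O(d/n)$, but the algorithm of~\cite{ahhm} stores training examples of arbitrary length. Multiclass learning is similar. There it may be impossible to learn by returning one concept~\cite{dss}, or even finitely many~\cite{asilis}.

Earlier capacity lower bounds do not show how far a learner must go beyond Occam's razor. Those for thresholds~\cite{bassily,livnimoran} stay below $K$. Brown et al.~\cite{brown} showed that memorizing irrelevant features can be necessary. Feldman et al.~\cite{fkl} found how this need decays with the sample size, and Xu~\cite{pxu} obtained sharp constants. These results concern specific generative models, and the bounds are polynomial in the length of the unknown parameter. Closest to our setting, Moran et al.~\cite{msy} gave a partial class of dimension one that cannot be learned privately. Their attack locates a training point, whose description is no longer than that of the target.

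We make three contributions.
\begin{enumerate}
\item We show that overfitting by an exponential amount can be unavoidable, and we determine the exponent exactly. The information is measured under a fixed distribution, so it all concerns the accidents of the sample.
\item We bound the best error at every capacity, for every class. The algorithms need no prior or model for the data distribution, which may be arbitrarily complex. Nearly matching lower bounds show a change of regime around $B=K$. Below it the error falls like $1/B$, and well above it like $1/\log B$.
\item We extend the trade-off to arbitrary label noise and arbitrary label sets.
\end{enumerate}

Section~\ref{sec:necessity} states the necessity result, and Section~\ref{sec:defs} introduces the algorithm and classes behind it. Section~\ref{sec:bounds} gives the full trade-off and the two central proofs. The remaining proofs are in the Appendix.

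\subsection{Algorithms, Datasets, and Concepts}

Let $\mathcal X$ be finite and $\mathcal Z=\mathcal X\times\{0,1\}$. A dataset $D=(Z_1,\dots,Z_n)$ consists of independent examples $Z_i=(x_i,y_i)$ from a distribution $\D$ on $\mathcal Z$. A randomized algorithm $\A$ turns $D$ into a model $G:\mathcal X\to\{0,1\}$, with risk $R_\D(G)=\D\{(x,y):G(x)\ne y\}$. As in~\cite{bashir}, its \emph{distributional capacity} and \emph{capacity} are
\[
C_{\A,\D}=I(G;D),\qquad C_\A=\sup_\D C_{\A,\D}.
\]
Information is in bits and $\log$ is to base two.

A \emph{concept} is a map $h:\mathcal X\to\{0,1,\star\}$, where $\star$ means undefined and counts as a mistake. A distribution is \emph{realizable} by a class $\HH$ if some target $h^*\in\HH$ has zero risk. The VC dimension of $\HH$ is the largest size of a set on which all $0/1$ labelings occur. The \emph{error} $\err(\A,\HH)$ is the supremum of $\E R_\D(G)$ over realizable $\D$.

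Throughout, $K\ge4$ and $1\le d\le K$ are integers. A \emph{$(K,d)$-class} has at most $2^K$ concepts and VC dimension at most $d$. Constants in $O(\cdot)$ and $\mathrm\Omega(\cdot)$ are absolute.

\section{\uppercase{Formal Necessity of Overfitting}}\label{sec:necessity}

The dataset complexity $C_D$ of~\cite{bashir} is at most the length of a shortest program, together with its machine, that maps each feature in $D$ to its label.

\begin{definition}[Overfitting~\cite{bashir}]
The \textbf{degree of overfitting} of $\A$ under $\D$ is $C_{\A,\D}-\E[C_D]$. The algorithm \textbf{overfits} when this is positive.
\end{definition}

\begin{theorem}[Exact Degree of Necessary Overfitting]\label{thm:exact}
Fix $0<\eps<1/2$, and let $n,K\to\infty$ with $n=o(K/\log K)$.
\begin{enumerate}
\item[(a)] There are $(K,1)$-classes whose realizable datasets all have $C_D\le K+O(\log K)$, and on which every algorithm with error at most $\eps$ satisfies
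\[
C_{\A,\D}\ge 2^{(1-o(1))K/(2\eps n)}
\]
for some realizable $\D$.
\item[(b)] If $d=o(n)$, every $(K,d)$-class has an algorithm with error at most $\eps$ and
\[
C_\A\le 2^{(1+o(1))K/(2\eps n)}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch}: For (a), each example carries a table with $2^k$ columns, with one row deleted. It also carries a pointer into the deleted row, and its label is the entry pointed to. One stored example therefore answers all later queries. The pointers form a codeword of about $K$ bits, and they remain unpredictable until about $K/k$ have been seen. Until then, a learner that keeps far fewer than $2^k$ bits must guess. Giving such examples probability about $K/(kn)$ forces error about $K/(2kn)$.

For (b), keep the concepts that fit a few labels and are merely defined on the remaining features. A typical example shrinks this set by about $K/n$ bits, so a list of $2^k$ random survivors covers all but a $K/(kn)$ fraction of test points. By symmetry, a survivor that is defined at a test point is usually right there. The full proof is in Section~\ref{sec:bounds} and the Appendix. \qed

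\medskip
For example, with $n=\sqrt K$ examples, error $1/4$ can require $2^{(2+o(1))\sqrt K}$ bits, although storing one example gives error at most $1/(n+1)$. The examples are very long, as they must be for any such bound.

\section{\uppercase{Definitions and Terminology}}\label{sec:defs}

\subsection{Capacity-Limited Error and Sampled Decision Lists}

\begin{definition}[Capacity-Limited Error]
For $B>0$,
\[
\EE(n,K,d,B)=\sup_{(K,d)\text{-classes }\HH}\ \ \inf_{\A:\,C_\A\le B}\ \err(\A,\HH).
\]
\end{definition}

Our algorithms respect the capacity limit under every distribution. Our lower bounds assume it only under realizable ones.

\begin{definition}[Sampled Decision List]
Let $1\le s\le n/2$ and $M\ge1$ be integers. For $j\ge s$, put
\[
V_j=\{h\in\HH:\ h(x_i)=y_i\text{ for }i\le s,\ \ h(x_i)\ne\star\text{ for }s<i\le j\}.
\]
The algorithm $\A_{s,M}$ draws $j$ uniformly from $\{2s,\dots,n\}$. It then draws $h_1,\dots,h_M$ independently and uniformly from $V_j$ (from $\HH$ if $V_j$ is empty), and a fair bit $a$. At $x$ it predicts the first entry of $(h_1(x),\dots,h_M(x),a)$ other than $\star$.
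\end{definition}

Since $a$ is independent of everything else, the capacity is at most $MK$. The labels after the first $s$ are ignored on purpose, to make those examples exchangeable with the test point.

The next lemma controls how often all sampled concepts are undefined. It uses the familiar telescoping of version-space volumes~\cite{hks}.

\begin{lemma}[Coverage]\label{lem:cover}
Let $\mu\ge0$ be weights on $\HH$ with $\mu(h^*)\ge1$, and let $U_0\supseteq\dots\supseteq U_N\ni h^*$ be subsets of $\HH$. Draw $j$ uniformly from $\{0,\dots,N-1\}$, then $M$ concepts independently from $U_j$ in proportion to $\mu$. The probability that none lies in $U_{j+1}$ is at most $\log\mu(\HH)/(N\log(M+1))$.
\end{lemma}
\begin{proof}
Put $\rho_j=\mu(U_{j+1})/\mu(U_j)$. Then
\[
\ln\frac1{\rho_j}=\sum_{i\ge1}\frac{(1-\rho_j)^i}{i}\ge(1-\rho_j)^M\ln(M+1).
\]
Sum over $j$ and use $\prod_j\rho_j\ge1/\mu(\HH)$. \qed
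\end{proof}

\subsection{Lookup Classes and Fingerprints}

Let $m=2^k$ and $1\le r\le q\le m$. The Reed--Solomon code $\mathcal C\subseteq\F_m^q$ lists the values of the polynomials of degree less than $r$ at $q$ fixed points. Any $r$ coordinates of a uniform codeword are independent and uniform.

\begin{definition}[Lookup Class]
The features are a dummy point $o$ and all triples $(t,j,w)$, where $t\in[q]$, $j\in\F_m$, and $w$ is a binary table with rows $[q]\setminus\{t\}$ and columns $\F_m$. For $c\in\mathcal C$ and $b\in\{0,1,\star\}^q$, set $h_{c,b}(o)=0$. Set $h_{c,b}(t,j,w)=b_t$ if
\[
j=c_t\quad\text{and}\quad w_{t',c_{t'}}=b_{t'}\ \text{ for every }t'\ne t\text{ with }b_{t'}\ne\star,
\]
and $\star$ otherwise. The \textbf{lookup class} $\HH(k,r,q)$ consists of all $h_{c,b}$.
\end{definition}

This is a $(K,1)$-class whenever $rk+2q\le K$. The size bound is immediate. For the dimension, suppose $h$ is defined at both $x=(t,j,w)$ and $x'=(t',j',w')$. Then $h(x')=h(x)$ if $t=t'$, and $h(x')=w_{t',j'}$ otherwise, so no pair is shattered.

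The same rule shows that one stored non-dummy example determines all labels. This gives error at most $\max_a a(1-a)^n\le1/(n+1)$. Also, one fixed machine evaluates $h_{c,b}$ from $(k,r,q,c,b)$, so $C_D\le K+O(\log K)$.

\begin{definition}[Lookup Distribution]
Fix $0<\alpha\le1$. Let $\theta=(c,p,u)$ with $c\in\mathcal C$, $p\in[0,1]^{[q]\times\F_m}$ and $u\in[0,1]^q$. Put $b_t=p_{t,c_t}$ if this number is $0$ or $1$, and $b_t=\star$ otherwise. A draw from $\D_\theta$ is made as follows.
\begin{enumerate}
\item Draw $T$, equal to each $t\in[q]$ with probability $\alpha/q$ and to $0$ otherwise.
\item If $T\ne0$, toss a coin that shows $1$ with probability $u_T$.
\item If $T=0$, or the coin shows $0$, or $b_T=\star$, return $(o,0)$. Otherwise return $((T,c_T,w),b_T)$, with independent entries $w_{t,j}\sim\mathrm{Bernoulli}(p_{t,j})$.
\end{enumerate}
\end{definition}

Every $\D_\theta$ is realized by $h_{c,b}$. We draw the biases from the law $\nu_\delta$ that has mass $(1-\delta)/2$ at each of $0$ and $1$, and density $\delta/(\pi\sqrt{v(1-v)})$ on $(0,1)$.

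The next lemma is a form of the fingerprinting argument of Tardos~\cite{tardos}, which Livni~\cite{livni} applied to mutual information. Querying one hidden position of a fingerprinted table also appears in traitor tracing~\cite{bn}.

\begin{lemma}[Fingerprinting]\label{lem:finger}
Let $W$ consist of $N$ independent $\mathrm{Bernoulli}(v)$ bits, and let $A$ be a bit whose law given $W$ does not depend on $v$. Put $f(v)=\Pr_v(A=1)$ and $J(v)=I_v(A;W)$. Then
\[
|f(1)-f(0)|\le\frac2\delta\,\E_{v\sim\nu_\delta}\sqrt{NJ(v)}.
\]
\end{lemma}
\begin{proof}
Let $\phi(W)=\Pr(A=1\mid W)$. Differentiation and Cauchy--Schwarz give
\[
|f'(v)|=\frac{|\Cov(\phi(W),\sum_iW_i)|}{v(1-v)}\le\sqrt{\frac{N\Var\phi(W)}{v(1-v)}}.
\]
Pinsker's inequality gives $\Var\phi(W)\le J(v)(\ln2)/2$. Integrate over $(0,1)$ and use $\pi\sqrt{(\ln2)/2}<2$. \qed
\end{proof}

We use it with the following fact. Suppose $(Y,W_1,\dots,W_\ell)\to D\to G$ is a Markov chain and the $W_a$ are independent given $Y$. The chain rule and data processing give
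\begin{equation}\label{eq:super}
\sum_aI(G;W_a\mid Y)\le I(G;W_1,\dots,W_\ell\mid Y)\le I(G;D).
\end{equation}

\section{\uppercase{Algorithm Capacity Bounds}}\label{sec:bounds}

\subsection{Trade-off Bounds}

\begin{theorem}[Capacity--Error Trade-off]\label{thm:main}
Let
\[
\Psi=\min\Big\{1,\ \frac dn+\frac{K}{n\log(1+B/K)}\Big\}.
\]
\begin{enumerate}
\item[(a)] For all $B>0$, $\ \mathrm\Omega(\Psi/\log^2K)\le\EE(n,K,d,B)\le O(\Psi)$.
\item[(b)] For $B\ge K^2$, $\ \EE(n,K,d,B)=\mathrm\Theta(\Psi)$.
\item[(c)] Along any sequence with $\log B/\log K\to\infty$, $\ K/\log B\le n$, and $d\log(2+n/d)=o(K/\log B)$,
\[
\EE(n,K,d,B)=(1+o(1))\frac{K}{2n\log B}.
\]
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{The best error at each capacity, with values above one truncated.}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Capacity} & \textbf{Error} & \textbf{Tight within}\\\hline
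$B\le K$ & $K^2/(nB)$ & $O(\log^2K)$\\\hline
$K\le B\le K^2$ & $\ (d+K/\log(1+B/K))/n\ $ & $O(\log K)$\\\hline
$B\ge K^2$ & $(d+K/\log B)/n$ & $O(1)$\\\hline
\ as in Theorem~\ref{thm:main}(c)\ \ & $K/(2n\log B)$ & $1+o(1)$\\\hline
\end{tabular}
\end{table}

So for small $d$, polynomial capacity improves on Occam's razor by a factor of order $\log K$, and in general by no more. The proof, in the Appendix, combines Theorems~\ref{thm:upper} and~\ref{thm:lower} with the following result for small capacity.

\begin{theorem}[Cost of Underfitting]\label{thm:under}
For $0<B\le3K$,
\[
\mathrm\Omega\Big(\min\Big\{1,\frac{K^2}{nB\log^2K}\Big\}\Big)\le\EE(n,K,d,B)\le O\Big(\frac{K^2}{nB}\Big).
\]
\end{theorem}

\subsection{A VC Upper Bound}

Bashir et al.\ state that capacity is at most the logarithm of the VC dimension of the hypothesis space. That bound fails as stated: predicting the first training label everywhere has capacity one and VC dimension one. The following theorem relates the two quantities through the sample size.

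\begin{theorem}[Error of Sampled Decision Lists]\label{thm:upper}
For every $(K,d)$-class,
\[
\err(\A_{s,M},\HH)\le\frac{K}{2(n-2s+1)\log(M+1)}+\frac ds\log\big(e(1+2s/d)\big).
\]
The majority of three independent runs, each on its own $n$ examples, has capacity at most $3MK$ and error at most
\[
\frac{3K}{(n-2s+1)\log(M+1)}+\frac{135d}{s}.
\]
\end{theorem}

\begin{proof}
Fix a realizable $\D$. Call the list \emph{silent} at $(x,y)$ if every $h_i(x)$ is $\star$, and \emph{misled} if the first defined $h_i(x)$ differs from $y$. Given $j$, the model depends only on $Z_1,\dots,Z_j$. We may therefore test it on $Z_{j+1}$, adding one example $Z_{n+1}$ for this purpose. Lemma~\ref{lem:cover}, applied to $V_{2s}\supseteq\dots\supseteq V_{n+1}$ with unit weights, gives
\begin{equation}\label{eq:silent}
\Pr(\text{silent})\le\frac{K}{(n-2s+1)\log(M+1)}.
\end{equation}

We claim that for every fixed $\mathcal S\subseteq\mathcal Z$,
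\begin{equation}\label{eq:misled}
\Pr(\text{misled},\ Z_{j+1}\in\mathcal S)\le\frac ds\log\big(e(1+2s\D(\mathcal S)/d)\big).
\end{equation}
Fix $j$. Given the data, the first concept defined at $x_{j+1}$, if there is one, is uniform on $V_{j+1}$. So the left side is at most the probability that $Z_{j+1}\in\mathcal S$ and a uniform member of $V_{j+1}$ mislabels it.

The set $V_{j+1}$ is symmetric in $Z_{s+1},\dots,Z_{j+1}$. Hence this probability is unchanged if $Z_{j+1}$ is replaced by any of $Z_{s+1},\dots,Z_{2s}$. Averaging over these bounds it by $\E[\Delta]/s$, where $\Delta$ is the largest number of examples in $\mathcal S$, among those $s$, that one member of $V_{2s}$ mislabels.

We bound $\Delta$ by double sampling~\cite{vc}. Fix $Z_1,\dots,Z_{2s}$, and let $N$ of them lie in $\mathcal S$. By Sauer's lemma, the concepts defined on all these $N$ points give at most $(e(1+N/d))^d$ labelings of them. Now swap $Z_i$ and $Z_{s+i}$ independently with probability $1/2$ for each $i\le s$, which preserves the law of the data. A labeling with $a$ mistakes has them all in the second half with probability at most $2^{-a}$. Summing over labelings, the mean of $2^\Delta$ over the swaps is at most $(e(1+N/d))^d$. Two uses of Jensen's inequality, with $\E N=2s\D(\mathcal S)$, prove~\eqref{eq:misled}.

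A silent list errs with probability $1/2$. Thus \eqref{eq:silent} and \eqref{eq:misled}, with $\mathcal S=\mathcal Z$, give the first bound.

For the majority we follow the level-set argument of~\cite{maj3}. Let $\omega(z)$ be the probability that one run is misled at $z$. For $0<\eta\le1$, put $\mathcal S=\{\omega\ge\eta\}$ and $v=s\D(\mathcal S)/d$. By~\eqref{eq:misled}, $\eta v\le\log(e(1+2v))$, and the right side is at most $5v^{1/3}$ when $v\ge1$. In all cases, then, $v\le(5/\eta)^{3/2}$, and
\[
\E\,\omega(Z)^2=\int_0^12\eta\,\D\{\omega\ge\eta\}\,d\eta\le\frac{45d}{s}.
\]
If the majority errs, some list is silent or two are misled. Its error is therefore at most $3\Pr(\text{silent})+3\E\,\omega(Z)^2$. \qed
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}[Error on Lookup Classes]\label{thm:lower}
For every $\gamma>0$ there is $\kappa_0$ with the following property. If $\kappa=K/\log(B+K)\ge\kappa_0$, there is a lookup $(K,1)$-class $\HH$ such that, for every $n$, every algorithm with $C_{\A,\D}\le B$ for all realizable $\D$ has
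\[
\err(\A,\HH)\ge\big(\tfrac12-\gamma\big)\min\{1,\kappa/n\}.
\]
\end{theorem}

\begin{proof}
Fix a small $\delta>0$ and set
\[
k=\Big\lceil\log\frac{B+K}{\delta^4}\Big\rceil,\quad r=\Big\lfloor\frac{K}{k+4/\delta}\Big\rfloor,\quad q=\Big\lceil\frac r\delta\Big\rceil,\quad\alpha=\min\Big\{1,\frac{(1-\delta)r}{n}\Big\}.
\]
Since $K\ge\kappa$, we have $r/\kappa\to1$ uniformly as $\kappa\to\infty$. So we may assume $r\ge\delta^{-3}$ and $r\ge(1-\delta)\kappa$. Also $rk+2q\le K\le m$, so $\HH=\HH(k,r,q)$ is a $(K,1)$-class.

Set every $u_t=1$. Draw $c$ uniformly and, independently, draw each entry of $p$ from $\nu_\delta$. We bound the risk under $\D_\theta$ from below, on average over $\theta$.

Let $\tau=(T_1,\dots,T_n)$ record step 1 of the training draws, and let $N$ count its nonzero entries. Chebyshev's inequality gives $\Pr(N\ge r)\le1/(\delta^2r)\le\delta$. Let $W_{t,j}$ list the $(t,j)$ entries of the training tables. Let $J_{t,j}$ be $I(G;W_{t,j})$ computed at fixed $(\theta,\tau)$. Given $(\theta,\tau)$ these lists are independent, so~\eqref{eq:super} yields
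\begin{equation}\label{eq:budget}
\E\sum_{t,j}J_{t,j}\le B.
\end{equation}

Fix $\tau$ with $N<r$, and a row $t$ that does not occur in $\tau$. The law of the dataset depends on $c$ only through the coordinates $c_\tau$ named in $\tau$. There are fewer than $r$ of them, so $c_t$ is uniform and independent of $(c_\tau,p,G)$.

Let $w'$ be a fresh table drawn from the rows of $p$ other than $t$, and put $A_{t,j}=G(t,j,w')$. Fix $c_\tau$ and every entry of $p$ except $p_{t,j}$. Let $f_j(v)$ be the probability that $A_{t,j}=1$ when $p_{t,j}=v$. This entry does not affect $w'$. It affects the dataset only through $W_{t,j}$, which has fewer than $r$ bits. Moreover $I(A_{t,j};W_{t,j})\le J_{t,j}$ by data processing. Lemma~\ref{lem:finger} therefore gives
\[
\E[f_j(1)-f_j(0)\mid\tau]\le\frac2\delta\,\E\big[\sqrt{rJ_{t,j}}\,\big|\,\tau\big].
\]

Suppose the test draw has $T=t$. If $c_t=j$ and $p_{t,j}=v\in\{0,1\}$, the test example is $((t,j,w'),v)$. So the probability of a mistake is at least
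\[
\frac{1-\delta}{2m}\sum_j\E[f_j(0)+1-f_j(1)\mid\tau]\ \ge\ \frac{1-\delta}2-\frac1{\delta m}\sum_j\E\big[\sqrt{rJ_{t,j}}\,\big|\,\tau\big].
\]
When $N<r$, at least $(1-\delta)q$ rows do not occur in $\tau$, and each is tested with probability $\alpha/q$. Sum over these rows and average over $\tau$. By Jensen's inequality and~\eqref{eq:budget}, the average risk is at least
\[
\alpha\Big(\frac{(1-\delta)^3}{2}-\frac1\delta\sqrt{\frac{rB}{qm}}\Big)\ \ge\ \frac\alpha2(1-5\delta),
\]
because $B/m\le\delta^4$. Finally $\alpha\ge(1-\delta)^2\min\{1,\kappa/n\}$. Choose $\delta$ small in terms of $\gamma$. \qed
\end{proof}

\subsection{Noise and Many Labels}

With noise, the statistical term acquires a square root, while the capacity term keeps its form.

\begin{theorem}[Noisy Data]\label{thm:noise}
Let $B\ge K^3$. Every $(K,d)$-class has an algorithm with $C_\A\le B$ such that, for every distribution $\D$,
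\[
\E R_\D(G)-\min_{h\in\HH}R_\D(h)=O\Big(\sqrt{\frac dn}\,\log(2n)+\frac{K}{n\log B}\Big).
\]
\end{theorem}

The second term is necessary by Theorem~\ref{thm:lower}. The first is necessary up to its logarithm even without a capacity limit~\cite[Theorem~6.8]{ssbd}.

Undefined values are not essential to the phenomenon. For an arbitrary finite label set, the \emph{Natarajan dimension} is the largest number of points, each assigned two distinct labels, on which the class realizes every choice between the assigned labels.

\begin{theorem}[Multiclass Classification]\label{thm:multi}
Let $B\ge K^3$. Over any finite label set, every class of at most $2^K$ concepts with Natarajan dimension at most $d$ has an algorithm with $C_\A\le B$ and error
\[
O\Big(\frac{(\log\log B)^2}{n}\Big(d\log(2n)+\frac K{\log B}\Big)\Big).
\]
Conversely, Theorems~\ref{thm:exact}(a) and~\ref{thm:lower} hold for classes of everywhere-defined multiclass concepts with Natarajan dimension one.
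\end{theorem}

\section{\uppercase{Conclusion}}

Comparing capacity with complexity, as Bashir et al.\ proposed, does locate a change in how well algorithms can learn. The two sides of the comparison behave differently. A shortage of capacity raises the worst-case error roughly in proportion. A surplus lowers it logarithmically, and an exponential surplus can be the only way to learn from the available data.

Three questions remain. Our bounds differ by logarithmic factors when $B\le K^{1+o(1)}$. The lower bounds concern the hardest class with given parameters, and a description for each individual class would be stronger. Finally, our algorithms sample from version spaces, and we have not addressed the cost of doing so.

\section*{\uppercase{Appendix}: Supplementary Proofs}

\subsection*{Theorem~\ref{thm:under} (Cost of Underfitting)}

\begin{proof}
\emph{Upper bound.} We modify the Gibbs algorithm analyzed in~\cite{xr}. Let $X_h$ count the training mistakes of $h$. Draw $\hat h$ from the law
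\[
P_D(h)\propto\exp\big(-\lambda\sqrt{X_h}\big),
\]
and replace its undefined values by $0$. Chernoff's bound, together with the fact that relative entropy dominates squared Hellinger distance, gives
\begin{equation}\label{eq:sqrt}
\Pr\big(|\sqrt{X_h}-\sqrt{nR_\D(h)}|\ge t\big)\le2e^{-t^2}
\end{equation}
under every $\D$. Hence $\xi_h=\E\sqrt{X_h}-\sqrt{X_h}$ is $\sigma$-sub-Gaussian for an absolute constant $\sigma$.

Let $Q(h)\propto\exp(-\lambda\E\sqrt{X_h})$, and let $I=I(\hat h;D)$, here measured in nats. Then
\[
I\le\E\big[\KL(P_D\|Q)+\KL(Q\|P_D)\big]=\lambda\E\,\xi_{\hat h}\le\lambda\sigma\sqrt{2I}.
\]
The last step is the bound of~\cite{rz,xr}: a member of a centered $\sigma$-sub-Gaussian family, selected using $I$ nats, has mean at most $\sigma\sqrt{2I}$. Thus $\lambda^2=B\ln2/(2\sigma^2)$ ensures capacity at most $B$.

If $\D$ is realizable, then $P_D\{h:\sqrt{X_h}\ge t\}\le2^Ke^{-\lambda t}$, so $\E X_{\hat h}=O(K^2/B)$. A union bound in~\eqref{eq:sqrt} gives $\E\max_h(\sqrt{X_h}-\sqrt{nR_\D(h)})^2=O(K)$. Therefore $n\E R_\D(\hat h)=O(K^2/B+K)=O(K^2/B)$.

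\smallskip
\emph{Lower bound.} Take $k=\lfloor\log K\rfloor$ and $r=q=\lfloor K/(k+2)\rfloor$. Then $K/(4\log K)\le q\le m$, and $\HH(k,q,q)$ is a $(K,1)$-class. Draw $c$ uniformly, so that its coordinates are independent. Draw all entries of $p$ and of $u$ independently from $\nu_{1/2}$.

Keep the notation $\tau$, $N$, $W_{t,j}$ and $A_{t,j}$ from Theorem~\ref{thm:lower}. Let $U_t$ list the $N_t$ coins tossed for row $t$ in step 2, and let $U=(U_1,\dots,U_q)$. Let $J_t$ be $I(G;U_t)$ at fixed $(\theta,\tau)$. Let $J_{t,j}$ now be $I(G;W_{t,j})$ at fixed $(\theta,\tau,U)$. By~\eqref{eq:super},
\[
\E\sum_tJ_t\le B,\qquad\E\sum_{t,j}J_{t,j}\le B.
\]
For $a,v\in\{0,1\}$, put
\[
F_{t,j}(a,v)=\Pr(A_{t,j}=1\mid c_t=j,\ u_t=a,\ p_{t,j}=v).
\]
Counting only test draws with $u_T=1$, the average risk is at least
\begin{equation}\label{eq:underrisk}
\frac{\alpha}{16}\Big(1-\frac1{qm}\sum_{t,j}\big(F_{t,j}(1,1)-F_{t,j}(1,0)\big)\Big).
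\end{equation}
We compare the two values along the path $(1,0),(0,0),(0,1),(1,1)$.

On the first and last steps only $u_t$ varies, and it acts only through $U_t$. Lemma~\ref{lem:finger} gives
\[
|F_{t,j}(1,v)-F_{t,j}(0,v)|\le4\,\E\big[\sqrt{N_tJ_t}\,\big|\,c_t=j,\ p_{t,j}=v\big].
\]
For fixed $t$, the conditioning events are disjoint and each has probability $1/(4m)$. Sum over $v$ and average over $(t,j)$. By Cauchy--Schwarz, these two steps contribute at most
\[
\frac{16}q\sum_t\E\sqrt{N_tJ_t}\le\frac{16\sqrt{\alpha nB}}{q}.
\]

On the middle step $u_t=0$, so no training example points into row $t$. The conditioning on $c_t$ is then irrelevant, and $p_{t,j}$ acts only through $W_{t,j}$. Since $(\tau,U)$ is independent of $(c,p)$, Lemma~\ref{lem:finger} gives
\[
|F_{t,j}(0,1)-F_{t,j}(0,0)|\le4\,\E\big[\sqrt{NJ_{t,j}}\,\big|\,u_t=0\big]\le16\,\E\sqrt{NJ_{t,j}}.
\]
The average over $(t,j)$ is at most $16\sqrt{\alpha nB/(qm)}\le16\sqrt{\alpha nB}/q$.

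With $\alpha=\min\{1,q^2/(4096nB)\}$, the three steps total at most $1/2$. Hence~\eqref{eq:underrisk} is at least $\alpha/32$. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:main} (Capacity--Error Trade-off)}

\begin{proof}
\emph{Upper bounds in (a) and (b).} For $B\le3K$, use Theorem~\ref{thm:under} and $\log(1+B/K)=O(B/K)$. For $B>3K$ and $n\ge12$, use the majority in Theorem~\ref{thm:upper}, with $\lfloor n/3\rfloor$ examples per run, $s=\lfloor n/12\rfloor$ and $M=\lfloor B/(3K)\rfloor$. Here $(M+1)^3\ge1+B/K$. For $n<12$ the claim is trivial.

\emph{Lower bounds in (a) and (b).} Take all labelings of $d$ points, together with a dummy labeled $0$. Give each of the $d$ points mass $1/\max\{2n,d\}$ and a random label. Each is unseen with probability at least $1/2$, so $\EE=\mathrm\Omega(\min\{1,d/n\})$.

For $B\le K$, the second term follows from Theorem~\ref{thm:under} and $\log(1+B/K)\ge B/K$. For $B>K$, Theorem~\ref{thm:lower} gives $\EE=\mathrm\Omega(\min\{1,\kappa/n\})$, since the case $\kappa<\kappa_0$ is covered by the term $d/n$. It remains to write
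\[
\log(B+K)=\log K+\log(1+B/K).
\]
This is at most $2\log K\cdot\log(1+B/K)$ for $B\ge K$, and at most $2\log(1+B/K)$ for $B\ge K^2$.

\emph{Part (c).} The hypotheses imply $\kappa\sim K/\log B\to\infty$, so Theorem~\ref{thm:lower} gives the lower bound. For the upper bound use $\A_{s,M}$ with $M=\lfloor B/K\rfloor$ and $s=\lceil\delta n\rceil$, for fixed $0<\delta<1/4$. The first term in Theorem~\ref{thm:upper} is $(1+o(1))K/(2(1-2\delta)n\log B)$, and the second is $o(K/(n\log B))$. Let $\delta\to0$. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:exact} (Exact Degree of Necessary Overfitting)}

\begin{proof}
Fix $0<\eta<1-2\eps$ and put $B_\pm=2^{(1\pm\eta)K/(2\eps n)}$. Then $\log B_\pm/\log K\to\infty$ and $K/\log B_\pm=2\eps n/(1\pm\eta)\le n$.

At capacity $B_-$, Theorem~\ref{thm:lower} gives a lookup class that forces error at least $\eps/(1-\eta)-o(1)>\eps$. Its dataset complexity was bounded in Section~\ref{sec:defs}. At capacity $B_+$, Theorem~\ref{thm:main}(c) applies because $d=o(n)$, and gives error $\eps/(1+\eta)+o(1)<\eps$. Let $\eta\to0$ sufficiently slowly. \qed
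\end{proof}

\subsection*{Theorem~\ref{thm:noise} (Noisy Data)}

\begin{proof}
We soften the minimax forecaster of~\cite{experts}, which completes a sequence with random labels, so that it can be evaluated from sampled concepts.

Let $M=\lfloor B/K\rfloor\ge K^2$ and $\beta>0$. For $z=(x,y)$, put $\psi(h,z)=1$ if $h(x)=y$ and $\psi(h,z)=e^{-\beta}$ otherwise. For a sequence $S$ of examples, put
\[
F(S)=-\frac1\beta\ln\sum_{h\in\HH}\prod_{z\in S}\psi(h,z).
\]
If $X(S)$ is the least number of mistakes of a concept on $S$, then $X(S)-K/\beta\le F(S)\le X(S)$.

Let $S_j$ be $D$ with all labels after the first $j$ replaced by fair bits. Draw $j$ uniformly from $[n]$, and delete the $j$th example of $S_j$ to obtain $S'$. Draw $M$ concepts independently from the law $\mu(h)\propto\prod_{z\in S'}\psi(h,z)$. Let $\rho(z)$ be the mean of $\psi(\cdot,z)$ under $\mu$, and let $\hat\rho(z)$ be its average over the draws. Put
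\[
\Phi(z)=-\beta^{-1}\ln\rho(z)=F(S',z)-F(S'),\qquad\hat\Phi(z)=-\beta^{-1}\ln\hat\rho(z).
\]
Both lie in $[0,1]$. Using one independent uniform threshold, predict $1$ at $x$ with probability $\frac12(1+\hat\Phi(x,0)-\hat\Phi(x,1))$. The capacity is at most $MK$.

Given $S'$ and $z$, we have $\Var\hat\rho\le\beta^2\rho/M$ and $\hat\rho\ge e^{-\beta}$, and
\[
\ln\frac\rho{\hat\rho}\le\frac{\rho-\hat\rho}{\hat\rho}=\frac{\rho-\hat\rho}{\rho}+\frac{(\rho-\hat\rho)^2}{\rho\hat\rho}.
\]
Together with Jensen's inequality this gives $0\le\E\hat\Phi(z)-\Phi(z)\le\beta e^\beta/M$.

The model errs at $(x,y)$ with probability $\frac12(1+\hat\Phi(x,y)-\hat\Phi(x,1-y))$. Use the deleted example as the test example. Given $j$,
\[
\tfrac12\E[\Phi(x_j,y_j)-\Phi(x_j,1-y_j)]=\E[F(S_j)-F(S_{j-1})].
\]
The average over $j$ telescopes, and $\E X(S_n)\le n\min_hR_\D(h)$. Hence
\[
\E R_\D(G)-\min_hR_\D(h)\le\Big(\frac12-\frac{\E X(S_0)}n\Big)+\frac K{\beta n}+\frac{\beta e^\beta}M.
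\]

By~\cite[Theorem~12]{ahhm}, on any $n$ points there are $n^{O(d\log n)}$ binary labelings such that every concept extends to one of them. Hoeffding's maximal inequality therefore bounds the first term by $O(\sqrt{d/n}\log(2n))$.

If $n\le M$, take $\beta=\frac14\ln M$. The last two terms are then $O(K/(n\log B))$ and at most $n^{-1/2}$. If $n>M$, take $\beta=\sqrt{M/n}$, which makes both $O(n^{-1/2})$. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:multi} (Multiclass Classification)}

\begin{proof}
\emph{Lower bounds.} As in~\cite{pab}, replace each undefined value of a lookup concept by a new label that names the concept. If two points were Natarajan-shattered, each of their assigned labels would be used by two different concepts. None could then be a name, so the lookup class would shatter the points, which it does not. Every $\D_\theta$ remains realizable, and changing predicted names to $0$ increases neither risk nor information.

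\smallskip
\emph{Upper bound.} Following~\cite{brukhim}, we first learn a list $L(x)$ of candidate labels. Call $(x,y)$ \emph{covered} if $y\in L(x)$. We use Natarajan's lemma~\cite[Lemma~29.4]{ssbd}: on $N\ge1$ points with at most $\ell$ allowed labels each, the class gives at most $(N\ell^2)^d$ allowed labelings. Put
\[
\Lambda=\lceil\log\log B\rceil,\qquad M=\Big\lfloor\frac{B}{(\Lambda+2)K}\Big\rfloor,\qquad s=\Big\lfloor\frac n{2\Lambda+4}\Big\rfloor.
\]
Then $\log(M+1)=\mathrm\Omega(\log B)$. The claim is trivial if $s=0$. Each stage below uses fresh examples.

\emph{First stage.} Take $s$ examples and draw $j$ uniformly from $\{0,\dots,s-1\}$. Draw $M$ uniform concepts consistent with the first $j$ examples, and let $L(x)$ collect their labels. The lists have size at most $\ell=B$. By Lemma~\ref{lem:cover}, a test example is uncovered with probability at most $K/(s\log(M+1))$.

\emph{Shrinking stages.} While $\ell\ge(s+1)^4$, take $s$ auxiliary examples. At each one, mark every label of its list independently with probability $\ell^{-1/2}$. Put $\mu(h)=0$ if $h$ leaves the list at some covered auxiliary example. Otherwise put $\mu(h)=M^{a(h)}$, where $a(h)$ counts the covered auxiliary examples at which $h$ gives a marked label. Note that $\mu(h^*)\ge1$.

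Let $\Delta$ be the largest $a(h)$ with $\mu(h)>0$. There are at most $\ell^{3d}$ relevant labelings, and each satisfies $\E\ell^{a/4}\le(1+\ell^{-1/4})^{s+1}\le e$ over the marks. Hence
\begin{equation}\label{eq:marks}
\E\Delta\le\frac{4\log(e\ell^{3d})}{\log\ell}\le14d.
\end{equation}
The same bound holds with $s+1$ auxiliary examples.

Now repeat the first stage on $s$ further examples, drawing from the consistent set $V$ in proportion to $\mu$. Keep the labels of $L(x)$ that some drawn concept gives at $x$. If more than $\sqrt\ell$ remain, say that the list \emph{overflows}, and empty it. The new size bound is $\sqrt\ell$.

A covered test example can lose its label in two ways. First, no drawn concept may give that label. Since $\log\mu(\HH)\le K+\Delta\log M$, Lemma~\ref{lem:cover} bounds this probability by $K/(s\log(M+1))+14d/s$.

Second, its list may overflow. For the analysis, mark the labels of its old list in the same way, and let $\varphi$ be the $\mu$-fraction of $V$ that gives a marked label there. Given an overflow, some drawn concept gives a marked label with probability at least $1/2$. Therefore
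\[
\Pr(\text{covered, overflow})\le2\,\E\big[\mathbf 1_{\rm covered}\min\{1,M\varphi\}\big]\le4\,\E\Big[\mathbf 1_{\rm covered}\frac{M\varphi}{1+M\varphi}\Big].
\]
Append the test example to the auxiliary examples and recompute $\mu$. If it is covered, the weighted fraction of $V$ giving it a marked label is now at least $M\varphi/(1+M\varphi)$. By symmetry among the $s+1$ examples and~\eqref{eq:marks}, the last expectation is at most $14d/(s+1)$.

\emph{Last stage.} After at most $\Lambda$ shrinking stages, $\ell<(s+1)^4$. Make each concept undefined wherever its label is outside $L(x)$. Run $\A_{s,M}$ on $3s$ examples, with a fixed default label and with uncovered examples imposing no constraint. The proofs of~\eqref{eq:silent} and~\eqref{eq:misled} apply to covered test examples, with $\mathcal S$ the covered set and Natarajan's lemma in place of Sauer's. They bound the probability of a mistake on a covered example by $O((K/\log B+d\log(2s))/s)$.

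Adding the contributions of at most $\Lambda+2$ stages gives the stated error. On unrealizable data, draw from $\HH$ whenever a set has no weight. The model is always determined by at most $(\Lambda+2)M$ concepts, so its capacity is at most $B$. \qed
\end{proof}

\end{document}
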